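# The unquenched resolvent of the random matrix model of QCD at fixed chemical potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halasz, Jackson and Verbaarschot found numerical evidence that, in Stephanov's random matrix model, the unquenched resolvent has no thermodynamic limit when the valence quark mass lies inside the domain of eigenvalues and differs from the sea quark mass. We determine the asymptotics of this resolvent near all but finitely many positive valence masses. The result holds for every chemical potential $0<\mu<1$ and any number of flavors with nonnegative masses not equal to the chiral transition mass. An explicit function $\Phi$ decides the outcome. Where $\Phi<0$, the resolvent equals the quenched one up to $O(1/n)$. Where $\Phi>0$, it grows as $n^\kappa e^{n\Phi}$ with an explicit power $\kappa$. Suppose that $\mu$ is below the critical chemical potential and the lightest sea mass is inside the domain of eigenvalues. Then the divergence occurs in a single interval, which begins at that mass and ends strictly beyond the edge of the domain.

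## 1. Introduction

At nonzero chemical potential the fermion determinant of QCD is complex, and leaving it out changes the theory qualitatively. This was seen in a one-dimensional $U(1)$ model by Gibbs [2] and in a random matrix model by Stephanov [3]. Halasz, Jackson and Verbaarschot [1] asked how the determinant affects the resolvent when its argument, the valence mass $z$, differs from the sea quark mass. For the Gibbs model they showed that the resolvent diverges in the thermodynamic limit. For the random matrix model they simulated one massless flavor with $n\le48$. The data suggested divergence inside the domain of eigenvalues and agreement with the quenched resolvent outside it.

Much has since been learned from Osborn's two-matrix model [4], which is solvable by orthogonal polynomials. Its unquenched spectral density has exponentially large oscillations [5,6]. Osborn, Splittorff and Verbaarschot computed its partially quenched condensate for one flavor and took the microscopic limit, where $n\mu^2$ and $n$ times the masses are fixed [7]. They also located the oscillations by a mean field analysis of the leading order chiral Lagrangian, and attributed them to a condensate of a sea quark and a conjugate valence quark [8]. These two papers are the closest to the present one. They treat a different model or the regime of small $\mu$ and small masses, and we know of no proof of the divergence in the model of [1] at fixed $\mu$.

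That model has the Dirac operator
$$
D=\begin{pmatrix}0&\mu+X\\ \mu-X^\dagger&0\end{pmatrix},\tag{1}
$$
where the $n\times n$ matrix $X=iW$ has independent centered complex Gaussian entries of variance $1/n$. Brackets denote the Gaussian average without a determinant. With
$$
P(z)=\det(z-D),\qquad \Theta=\prod_{f=1}^{N_f}P(m_f),\qquad Z_n=\langle\Theta\rangle,
$$
the resolvent is
$$
G_n(z)=\frac1{2nZ_n}\Big\langle\Theta\,{\rm Tr}\frac1{z-D}\Big\rangle .\tag{2}
$$

In this paper we find the asymptotics of (2) near the positive real axis for fixed $0<\mu<1$, apart from a finite set of transition values of the masses. The divergence is proved and its exact rate is obtained. Its location differs from the one suggested in [1]. Below the critical chemical potential, quenching works for valence masses under the lightest sea mass, even inside the domain of eigenvalues. If that sea mass is inside the domain, quenching fails in an interval outside it. For small $\mu$ we recover the boundary predicted in [8].

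The proof avoids the cancellations that make (2) hard to compute. We express $\partial_{\bar z}G_n$ through a partition function with one conjugate quark and find the global maximum of the corresponding flavor integral. Inside the domain of eigenvalues, a bound on negative moments of $P(z)$ then lets us integrate the $\bar\partial$ equation locally.

The results are stated in section 2. In section 3 we analyze the flavor integral, and in section 4 we derive identities and bounds at finite $n$. The thermodynamic limit is taken in section 5. Section 6 treats the window of divergence and the amplitude for one flavor, and section 7 contains concluding remarks.

## 2. Generalities

Throughout, $0<\mu<1$. The letter $C$ denotes constants independent of $n$, and $\|\cdot\|$ is the Hilbert–Schmidt norm.

### 2.1 One flavor

Put
$$
\varphi(s,a)=\log|s^2-\mu^2|-(s-a)^2,\qquad \alpha(s)=s-\frac{s}{s^2-\mu^2}.
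$$
Then $\partial_s\varphi=2(a-\alpha(s))$, and $\alpha$ increases from $-\infty$ to $\infty$ on each of $(-\mu,\mu)$ and $(\mu,\infty)$. For $a\ge0$ the cubic equation $\alpha(s)=a$ of [1] therefore has a *broken* solution $s_b>\mu$ and a *restored* solution $s_r\in[0,\mu)$.

Let $F_b(a)$ and $F_r(a)$ be the corresponding values of $\varphi$, and let $F=\max(F_b,F_r)$. Let $s(a)$ be the maximizing solution. We have
$$
F_{b,r}'=2(s_{b,r}-a),\qquad F_b(0)=-1-\mu^2,\qquad F_r(0)=\log\mu^2 .
$$
Thus $F_b-F_r$ is increasing. For $\mu<\mu_c=0.527\ldots$, where $1+\mu_c^2+\log\mu_c^2=0$, it is positive for all $a\ge0$. For $\mu\ge\mu_c$ it has one zero, the transition mass $m_c$. Conditions involving $m_c$ are void when $\mu<\mu_c$. Near a real point other than $m_c$ we continue $F$ and $s$ analytically.

### 2.2 A quark and a conjugate quark

For two real masses $a,w$ write
$$
p=\frac{a+w}2,\qquad q=\frac{a-w}2,\qquad t=\mu^2-p^2 .
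$$
For real $\sigma_1,\sigma_2,\rho$ put $\lambda_\pm=(\sigma_1\pm\mu)(\sigma_2\pm\mu)+\rho$. The effective potential for pion condensation [3,9,10] can be rearranged as
$$
\begin{aligned}
&\log|\lambda_+\lambda_-|-(\sigma_1-a)^2-(\sigma_2-w)^2-2\rho\\
&\quad=\sum_\pm\big[\log|\lambda_\pm|-(1\mp p/\mu)\lambda_\pm\big]-(\sigma_1-\sigma_2-q)^2-2p^2-q^2+2\mu^2 .
\end{aligned}\tag{3}
$$
The variables $(\lambda_+,\lambda_-,\sigma_1-\sigma_2)$ are global coordinates, with Jacobian $4\mu$. There is no critical point if $t=0$. Otherwise the only one is
$$
\lambda_\pm=\frac{\mu}{\mu\mp p},\qquad \sigma_{1,2}=\frac p{2t}\pm\frac q2,\qquad 
\rho(a,w)=\frac{\mu^2}t-\mu^2-\frac{p^2}{4t^2}+\frac{q^2}4 ,\tag{4}
$$
and the critical value is
$$
k(a,w)=\log\frac{\mu^2}{|t|}-2p^2-q^2+2\mu^2-2 .\tag{5}
$$
For $|p|<\mu$ this is the unique maximum on $\lambda_\pm>0$, and it is nondegenerate. We continue $k$ analytically from this range. Comparing coefficients shows that, at the point (4) and for all $s$,
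$$
(s-\sigma_1)\big[s^2-2\mu^2+(s+p)\sigma_2-ps\big]-\rho\,(s+p)=(s^2-\mu^2)(\alpha(s)-a).\tag{6}
$$

We call a pair $a,w\ge0$ *condensed* if $p<\mu$ and $\rho(a,w)>0$.

**Lemma 1.** *Let $a,w\ge0$ and $p<\mu$.*

(a) *There is a unique $x_e\in(0,\mu)$ with $\rho(x_e,x_e)=0$. All pairs with $p<x_e$ are condensed. For $p\ge x_e$, $\rho$ is strictly decreasing in $a$ and in $w$, and $\rho\to-\infty$ as $p\to\mu$. In particular, a condensed pair stays condensed when either mass is lowered.*

(b) *$\partial_a\partial_wk>0$.*

(c) *$F_j(a)+F_j(w)\le k(a,w)$ for $j=b,r$, with equality exactly when $j=b$ and $\rho=0$. In particular $F_b(x_e)>F_r(x_e)$, so $m_c<x_e$.*

(d) *$\partial_ak(a,w)-F_b'(a)$ has the sign of $-\rho$.*

*Proof.* Write $\rho=B+q^2/4$, where
$$
4t^2B=-4\mu^2t^2+(4\mu^2+1)t-\mu^2 .
$$
This quadratic is negative at $t=0$ and positive at $t=\mu^2$, and its roots have product $1/4$. So it has one root $t_e$ in $(0,\mu^2)$, and $t_e<1/2$. Put $x_e^2=\mu^2-t_e$.

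For $t\le t_e$ we have $B\le0$ and $t\,\partial_tB+2B=(\mu^2+\frac14)/t-2\mu^2>1/(4t)$. Hence $\partial_tB>1$ and $\partial_pB<-2p$. Since $|q|\le p$, this proves (a).

Part (b) follows from $2\partial_a\partial_wk=(\mu^2+p^2)/t^2-1$.

If $\rho\le0$, then $p\ge x_e$, so $p/2t\ge\mu\sqrt{1/t_e-1}>\mu$. Also $(\sigma_1-\mu)(\sigma_2-\mu)=\lambda_--\rho>0$. Thus $\sigma_1,\sigma_2>\mu$ whenever $\rho\le0$. Part (c) follows by evaluating (3) at $(s_j(a),s_j(w),0)$, where $\lambda_\pm>0$.

Finally, $\partial_ak-F_b'=2(\sigma_1-s_b(a))$. If $\sigma_1\le\mu$, this is negative and $\rho>0$. If $\sigma_1>\mu$, put $s=\sigma_1$ in (6) to obtain (d). ∎

The point $x_e$ is the edge of Stephanov's domain of eigenvalues on the real axis. Near that axis his quenched resolvent is
$$
G_Q(z)=\frac12(\partial_ak)(z,\bar z)=\frac{{\rm Re}\,z}{2(\mu^2-({\rm Re}\,z)^2)}-{\rm Re}\,z-\frac i2{\rm Im}\,z
$$
inside the domain, and $G_Q(z)=s_b(z)-z$ outside it.

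### 2.3 Results

For $0<x<\mu$ define
$$
\Phi_f(x)=F(x)-F(m_f)+k(m_f,x)-k(x,x),\qquad 
\Phi(x)=\max_{f:\ (m_f,x)\ {\rm condensed}}\Phi_f(x).\tag{7}
$$
Put $\Phi(x)=-\infty$ if there is no such flavor or if $x\ge\mu$.

**Theorem 1.** *Let $0<\mu<1$, and let $m_1,\dots,m_{N_f}\ge0$ differ from $m_c$. Let $x>0$ differ from $m_c$ and from all $m_f$. The following statements hold uniformly for $z$ in a complex neighborhood of $x$ that does not depend on $n$.*

(i) *If $\Phi(x)<0$ and $x\ne x_e$, then $G_n(z)=G_Q(z)+O(1/n)$.*

(ii) *Suppose that $\Phi(x)>0$, that the maximum in (7) is attained only by the $r$ flavors of one mass $m$, and that $x\ne s(m_f)$ for all $f$. Then*
$$
G_n(z)=\epsilon^n\,n^{\kappa}\,e^{n[F(z)-F(m)+k(m,\bar z)-k(z,\bar z)]}\big(\mathcal A(z)+O(1/n)\big),\tag{8}
$$
*where $\mathcal A$ is real analytic and does not vanish. Here $\epsilon=-1$ if exactly one of $x,m$ is below $m_c$, and $\epsilon=1$ otherwise. The power is $\kappa=r-2$, except that $\kappa=2r-\frac52$ if $m=0$ and $\mu>\mu_c$.*

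*For given $\mu$ and sea masses, all but finitely many $x>0$ fall under (i) or (ii).*

**Theorem 2.** *Let $0<\mu<\mu_c$ and $N_f\ge1$. Let $m\ge0$ be the lightest sea mass, with multiplicity $r$, and let $x>0$ differ from all sea masses.*

*If $m<x_e$, the function $F_b(x)-F_b(m)+k(m,x)-k(x,x)$ has exactly one zero $x_*$ in $(x_e,\mu)$. For $m<x<x_*$ it is positive, it equals $\Phi(x)$, and*
$$
G_n(x)=n^{r-2}e^{n\Phi(x)}\big(\mathcal A(x)+O(1/n)\big),\qquad \mathcal A(x)\neq0 .
$$
*For $x<m$ and for $x>x_*$ we have $G_n(x)=G_Q(x)+O(1/n)$.*

*If $m\ge x_e$, then $G_n(x)=G_Q(x)+O(1/n)$ for every such $x\ne x_e$.*

## 3. Partition functions with one conjugate quark

### 3.1 The flavor integral

Let $\mathcal P_1,\mathcal P_2$ be orthogonal projections, let $X'=\mathcal P_1X\mathcal P_2$, and let $B_1,\dots,B_N$ be fixed matrices. The Hubbard–Stratonovich transformation, used as in section 5 of [1], gives
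$$
\Big\langle\prod_{g=1}^N\det\Big[B_g-\begin{pmatrix}0&X'\\-X'^\dagger&0\end{pmatrix}\Big]\Big\rangle
=\Big\langle\det\Big[\bigoplus_gB_g+\begin{pmatrix}\mathcal P_1\otimes\Xi&0\\0&\mathcal P_2\otimes\Xi^\dagger\end{pmatrix}\Big]\Big\rangle .\tag{9}
$$
Here $\Xi$ is an $N\times N$ complex Gaussian matrix with entries of variance $1/n$. Indeed, in a Grassmann representation both averages produce the factor $\exp\frac1n\sum_{g,h}(\bar\psi_{1g}\mathcal P_1\psi_{1h})(\bar\psi_{2h}\mathcal P_2\psi_{2g})$.

With $\gamma_5={\rm diag}(1,-1)$, the matrix $\gamma_5(z-D)^\dagger\gamma_5$ equals $\bar z-D$ with $\mu$ replaced by $-\mu$. Thus $\overline{P(z)}$ is the determinant of a conjugate quark of mass $w=\bar z$.

For $\ell$ quarks and one conjugate quark put $N=\ell+1$ and
$$
M={\rm diag}(a_1,\dots,a_\ell,w),\quad \tau={\rm diag}(1,\dots,1,-1),\quad S^\#=\tau S^\dagger\tau,\quad \mathcal D(S)=\det(SS^\#-\mu^2).
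$$
Without a conjugate quark, omit the last entries. For a polynomial $\Pi$ in $S$ and $S^\dagger$ define
$$
J_n[\Pi]=\Big(\frac n\pi\Big)^{N^2}\int dS\;\Pi(S)\,\mathcal D(S)^{n-3}\,e^{-n{\rm Tr}(S-M)(S^\dagger-M)} .\tag{10}
$$
Suppose that the $B_g$ are the deterministic parts of the quark matrices and that $\mathcal P_1=\mathcal P_2=1$, except for modifications within a three-dimensional subspace of $\mathbb C^n$. Then (9) equals $J_n[\Pi]$, where $\Pi$ is a determinant of size $6N$. For real $M$ this is the shift $S=M+\Xi$, and for complex $M$ it follows by analyticity. In particular, $Z_n=J_n[\mathcal D^3]$ with only the sea flavors present.

For real masses $a_g\ge0$ and $w>0$, the integral is governed by
$$
\mathcal L(S)=\log|\mathcal D(S)|-\|S-M\|^2 .
$$
Both $\mathcal D$ and $\|S\|$ are invariant under $S\to USV^\dagger$ with $U,V\in U(\ell)\times U(1)$. Let $H$ be the subgroup that fixes $M$.

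### 3.2 The dominant saddle point

Saddle points of the following form are the usual ansatz [3,8,9,10]. We need to know that no other one is a global maximum.

**Lemma 2.** *Every global maximum of $\mathcal L$ is $H$-equivalent to one of the following:*

- *a diagonal matrix whose entries maximize $\varphi(\cdot,a_g)$ and $\varphi(\cdot,w)$;*
- *the direct sum of $\begin{pmatrix}\sigma_1&\sqrt\rho\\-\sqrt\rho&\sigma_2\end{pmatrix}$, given by (4) for a condensed pair $(a_f,w)$, and such a diagonal matrix for the other flavors.*

*Consequently*
$$
\max\mathcal L=\sum_gF(a_g)+\max\Big\{F(w),\ \max_{f:\,(a_f,w)\ {\rm condensed}}\big[k(a_f,w)-F(a_f)\big]\Big\}.\tag{11}
$$
*Without a conjugate quark only the first form occurs.*

*Proof.* A maximum $S$ also maximizes ${\rm Re\,Tr}\,MUSV^\dagger$ over $U$ and $V$. By the case of equality in von Neumann's trace inequality, an element of $H$ brings it to the form
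$$
S=\begin{pmatrix}{\rm diag}(s_g)&b\\c^\dagger&s_*\end{pmatrix},\qquad s_g,\,s_*\ge0 .
$$
This settles the case without a conjugate quark.

Put $Y_g=2s_g-a_g$, $Y_*=2s_*-w$ and $Y={\rm diag}(Y_1,\dots,Y_\ell,Y_*)$. Then
$$
\mathcal L=\log|\mathcal D|+{\rm Tr}\,SS^\#-\tfrac12\|Y\|^2-\tfrac12\|M\|^2 ,\tag{12}
$$
and the critical point equation reads
$$
S+(SS^\#-\mu^2)^{-1}S=Y .\tag{13}
$$
Hence $YS^\#$ and $S^\#Y$ are invariant under $\#$. This gives
$$
Y_gc_g=-Y_*b_g,\qquad Y_*c_g=-Y_gb_g .\tag{14}
$$
A flavor with $b_g=c_g=0$ splits off and maximizes $\varphi$ by itself. Discard these flavors, and suppose that $L\ge1$ remain.

*Case $Y_*\ne0$.* By (14), $Y_g=\epsilon_gY_*$ and $c_g=-\epsilon_gb_g$ with $\epsilon_g=\pm1$. We may take $b_g>0$. Multiply column $g$ of both $S$ and $M$ by $\epsilon_g$. Then $S=S^\#$, and $2s_g-a_g=Y_*$ for the signed values. Two flavors with equal $s_g$ now have equal $a_g$ and equal $\epsilon_g$, so a rotation in $H$ decouples one of them. We may therefore assume that the $s_g$ are distinct.

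The monic polynomial
$$
\Delta(u)=\det(u-S)=\prod_g(u-s_g)\Big[u-s_*+\sum_g\frac{b_g^2}{u-s_g}\Big]
$$
and the $s_g$ are local coordinates on real matrices of this form. Moreover $\mathcal D=\Delta(\mu)\Delta(-\mu)$. If $L\ge2$, make the variation
$$
\Delta\to\Delta-(L+1)\delta\,u^{L-2}(u^2-\mu^2),\qquad s_g\to s_g+\delta .
$$
It leaves $\mathcal D$ and the coefficient of $u^{L-1}$ unchanged. It shifts ${\rm Tr}\,S$ by $(L+1)\delta$ and $s_*$ by $\delta$. By (12), the coefficient of $\delta^2$ in $\mathcal L$ is $(L+1)^2-2(L+1)>0$, which is impossible at a maximum. So $L=1$.

For $L=1$, in the original variables,
$$
\mathcal D=\mu^4-\mu^2\big(|s_1|^2+|s_*|^2-|b|^2-|c|^2\big)+|s_1s_*-b\bar c|^2 .\tag{15}
$$
Replacing $c$ by $-c$ violates (14), so it must strictly lower $|\mathcal D|$. It changes $\mathcal D$ by $-4\epsilon_1s_1s_*b^2$, and therefore $\epsilon_1\mathcal D>0$. The signed matrix is a critical point of (3) for the masses $(\epsilon_1a_1,w)$, with $\rho=b^2$ and $\mathcal D=\mu^2/t$. If $\epsilon_1=1$, the pair is condensed, as claimed.

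If $\epsilon_1=-1$, then $|p|>\mu$ and $|q|=(a_1+w)/2$. The inequality $\rho>0$ gives $|\mathcal D|<q^2/4-\mu^2$. By (5), $\mathcal L<\log|\mathcal D|-2-4\mu^2$. But the larger of the two masses, $a'$, has
$$
F(a')\ge\varphi(a',a')\ge\log(q^2-\mu^2)>\log|\mathcal D|,
$$
and the smaller one has $F\ge F_b(0)=-1-\mu^2$. A diagonal matrix therefore does better.

*Case $Y_*=0$.* Now $Y=0$ by (14), and (13) gives $SS^\#S=(\mu^2-1)S$. So $SS^\#/(\mu^2-1)$ is a projection onto the range of $S$, self-adjoint for the form $u^\dagger\tau u$. This form is thus nondegenerate on the range, and $S^\#$ multiplies it there by $\mu^2-1<0$. Since $\tau$ has only one negative eigenvalue, the rank $j$ of $S$ is at most 2.

Because $s_g=a_g/2$, at most two of the masses are nonzero, say $a_1\ge a_2$. From (12) and $\log\mu^2<\mu^2-1$ we get
$$
\mathcal L+\tfrac12\|M\|^2=j(\mu^2-1)+(L+1-j)\log\mu^2\le2(\mu^2-1)+(L-1)\log\mu^2 .\tag{16}
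$$

We construct a block diagonal matrix with a larger value. The function $\chi(u)=\log(\mu^2-u^2)+u^2$ is strictly decreasing on $[0,\mu)$, the function $F_b(a)+a^2/2$ is increasing, and
$$
k(a,w)+\tfrac12(a^2+w^2)=2(\mu^2-1)+\chi(0)-\chi(p),\qquad F(a)+\tfrac12a^2\ge\chi(a/2)\quad(a<2\mu).
$$
Let $p_1=(a_1+w)/2$ if $(a_1,w)$ is condensed, and $p_1=x_e$ otherwise. This pair can contribute at least $2(\mu^2-1)+\chi(0)-\chi(p_1)$ to $\mathcal L+\frac12\|M\|^2$. In the second case, this is seen by scaling both masses down until $\rho=0$ and using Lemma 1(a,c). For $L=1$ this contribution already exceeds (16).

For $L\ge2$, flavor 2 can contribute more than $\chi(p_1)$. This is clear if $a_2<2p_1$. Otherwise $p_1=x_e$, and the contribution is at least $F_b(x_e)+x_e^2/2\ge\mu^2-1>\chi(0)$. Each further flavor is massless and can contribute $F(0)\ge\log\mu^2=\chi(0)$. The total exceeds (16), a contradiction. ∎

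### 3.3 Fluctuations

**Lemma 3.** *Suppose that no $a_g$ equals $m_c$. At a global maximum that contains a condensed pair, and at a global maximum without conjugate quark, the kernel of the Hessian of $\mathcal L$ is the tangent space of the $H$-orbit.*

*Proof.* The matrices $S_0$ of Lemma 2 satisfy $S_0^\#=S_0$. Write $S=S_0+E+O$ with $E^\#=E$ and $O^\#=-O$. Then
$$
\mathcal D=\det\begin{pmatrix}S_0+\mu+E&O\\O&S_0-\mu+E\end{pmatrix}.
$$
With $g_\pm=(S_0\pm\mu)^{-1}$, the second order part of $\mathcal L$ is
$$
-\tfrac12\sum_\pm{\rm Tr}(g_\pm E)^2-{\rm Tr}\,g_+Og_-O-\|E\|^2-\|O\|^2 .
$$
It is nonpositive and splits according to the blocks of $S_0$. We call the flavors outside the pair spectators.

*Two spectators $g,h$, possibly equal.* Up to negative factors, the coefficients of $|E_{gh}|^2$ and $|O_{gh}|^2$ are
$$
\frac{\alpha(s_g)-\alpha(s_h)}{s_g-s_h},\qquad\frac{\alpha(s_g)+\alpha(s_h)}{s_g+s_h},
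$$
where $0/0$ is read as a derivative. The first is never zero. The second is zero only if both flavors are massless and $s(0)>0$. These directions are chiral rotations in $H$.

*A spectator $g$ and the pair $(a_f,w)$.* Let $e,o\in\mathbb C^2$ be the corresponding columns of $E$ and $O$. The form is $-2e^\dagger\mathcal N(s_g)e-2o^\dagger\mathcal N(-s_g)o$, where
$$
\mathcal N(s)=\frac1{s^2-\mu^2}\begin{pmatrix}s^2-2\mu^2+(s+p)\sigma_2-ps&-\sqrt\rho\,(s+p)\\-\sqrt\rho\,(s+p)&(s+p)(s-\sigma_1)\end{pmatrix}.
$$
By (6),
$$
\det\mathcal N(\pm s_g)=\frac{(s_g\pm p)(a_g\mp a_f)}{s_g^2-\mu^2}.\tag{17}
$$
We claim that $s_g\ne p$. This is clear if $s_g>\mu$. If $s_g<\mu$, then $\det\mathcal N(s_g)\ge0$ forces $a_g\le a_f$, and $s_g\le a_g/2<p$.

So neither matrix vanishes. There is one complex null direction if $a_g=a_f>0$, there are two if $a_g=a_f=0$, and there is none otherwise. These are the directions in which $H$ rotates flavor $f$ into flavor $g$.

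*The pair.* Here $\sigma_{1,2}>0$, since $p/2t>p/2\ge|q|/2$. Use (15) with polar coordinates. In the variables $|s_1|$, $|s_*|$ and $|bc|$ the maximum is nondegenerate, by (3).

The common phase of $b$ and $c$ is a direction along the orbit. The remaining variables are the phases $\theta_1,\theta_2$ of the diagonal entries, $\theta_3=\arg(-b\bar c/s_1s_*)$ and $\theta_4=\log|b/c|$. The function $\mathcal L$ is even in each of them, with second order part
$$
-a_f\sigma_1\theta_1^2-w\sigma_2\theta_2^2-\frac{\sigma_1\sigma_2\rho}{\mathcal D}\theta_3^2-(1-t)\rho\,\theta_4^2 .\tag{18}
$$
The only null direction is $\theta_1$ when $a_f=0$, and it is again a symmetry. ∎

We will let $w$ and one mass $a=a_1$ become complex. The real base value of $a$ will be positive and different from the other $a_g$, so that $H$ is still a symmetry.

**Proposition 4.** *Suppose that at the base point the maxima form a single $H$-orbit, of dimension $d$, to which Lemma 3 applies. Let $\Lambda(a,w)$ be the analytic continuation of the maximal value, and let $\epsilon_0$ be the sign of $\mathcal D$ on the orbit. Then, uniformly in a fixed complex neighborhood,*
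$$
J_n[\Pi]=\epsilon_0^n\,n^{d/2}e^{n\Lambda(a,w)}\big(c_\Pi(a,w)+O(1/n)\big).\tag{19}
$$
*The coefficient $c_\Pi$ is holomorphic. It is nonzero near the base point if $\Pi$ is $H$-invariant and nonzero on the orbit. Without any assumption on the maxima we have, locally uniformly,*
$$
|J_n[\Pi]|\le n^C\exp\big(n\max\mathcal L_{{\rm Re}\,M}+n\|{\rm Im}\,M\|^2\big).\tag{20}
$$

*Proof.* Taking absolute values in (10) gives (20). In the same way, the complement of a tubular neighborhood of the orbit is exponentially negligible for masses near the base point.

Inside the neighborhood, average $\Pi$ over $H$ and integrate over the orbit. What remains is an analytic integral in $2N^2-d$ variables with one nondegenerate maximum. Under a small complex change of the masses the critical point moves holomorphically, and the contour can be shifted locally to pass through it. Laplace's method gives (19). ∎

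In particular,
$$
Z_n=(\pm1)^n n^{d_0/2}e^{n\sum_fF(m_f)}\big(c+O(1/n)\big),\qquad c\ne0,
$$
where $d_0$ is the dimension of the orbit for the sea flavors alone. So (2) is defined for large $n$.

## 4. The resolvent at finite $n$

We use the generating function
$$
R_n(a,z)=\Big\langle\Theta\,\frac{P(a)}{P(z)}\Big\rangle,\qquad R_n(z,z)=Z_n,\qquad G_n(z)=\frac{\partial_aR_n(a,z)|_{a=z}}{2nZ_n}.\tag{21}
$$
Write $\zeta=z^2$ and $A=(\mu-X^\dagger)(\mu+X)$, so that $P(z)=\det(\zeta-A)$. Let $\zeta_j$ be the eigenvalues of $A$. They are almost surely simple, as the discriminant is nonzero for a generic diagonal $X$. Let $P_j(a)=P(a)/(a^2-\zeta_j)$, and let $P_j^0$ be its value at $a^2=\zeta_j$.

### 4.1 Separating one eigenvalue

We use the partial Schur decomposition, as in [12,13]. The result is a bosonic weight times a fermionic partition function, a structure known from the two-matrix model [5].

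Let $P_\xi$ be the characteristic polynomial of (1) at size $n-1$, still with variance $1/n$, and with $\mu$ replaced by ${\rm diag}(\sqrt\xi,\mu,\dots,\mu)$. With $p=(z+w)/2$ and $q=(z-w)/2$, define on the segment $[p^2,\mu^2]$
$$
\omega_n(z,w;d\xi)=\frac{c_n}{2\pi\mu^2}\,\frac{e^{n(p^2+q^2-2\mu^2+\xi)}(1-\xi/\mu^2)^{n-2}}{\sqrt{(\xi-p^2)(\xi-q^2)}}\,d\xi,\tag{22}
$$
where
$$
c_n=\frac{n^{2n-1}}{(n-1)!\,(n-2)!}\sim\frac{ne^{2n}}{2\pi}.
$$
For real $p$ with $|p|\ge\mu$ put $\omega_n=0$.

**Lemma 5.** *For every nonnegative measurable $\Psi$,*
$$
\Big\langle\sum_j\frac{\Psi(\zeta_j,P_j)}{|P_j^0|^2}\Big\rangle=\int d^2\zeta\int\omega_n(z,\bar z;d\xi)\,\langle\Psi(\zeta,P_\xi)\rangle .\tag{23}
$$

*Proof.* Consider the zeros of $(X,\zeta,[v])\mapsto(A-\zeta)v$, with $|v|=1$. At a simple eigenvalue the Jacobian in $(\zeta,[v])$ is $|P_j^0|^2$. The map is a submersion in $X$ unless $(\mu+X)v$ is proportional to $v$. In that case $\mu+X$ is singular, or $X$ and $X^\dagger$ have a common eigenvector, and both events have probability zero.

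By the coarea formula and unitary invariance, the left side of (23) equals
$$
\frac{\pi^{n-1}}{(n-1)!}\int d^2\zeta\,\big\langle\delta(Ae_1-\zeta e_1)\,\Psi\big\rangle .
$$
Let $u=(\mu+X)e_1=(u_1,u_\perp)$ and $\vartheta=|u|^2$. The first component of $Ae_1$ is $2\mu u_1-\vartheta$. Given $u$, the other components are Gaussian with mean $\mu u_\perp$ and variance $\vartheta/n$. The weight at $\zeta$ is therefore
$$
\frac{\pi^{n-1}}{(n-1)!}\int du\,\Big(\frac n\pi\Big)^ne^{-n|u-\mu e_1|^2}\,\delta^2(2\mu u_1-\vartheta-\zeta)\Big(\frac n{\pi\vartheta}\Big)^{n-1}e^{-n\mu^2|u_\perp|^2/\vartheta}.
$$
Put $\xi=\mu^2|u_1|^2/\vartheta=|\vartheta+\zeta|^2/4\vartheta$. On the support of the delta function, $|u-\mu e_1|^2=\mu^2-{\rm Re}\,\zeta$. Integrating over $u_1$ and the direction of $u_\perp$ gives
$$
\frac{c_n}{4\pi\mu^2}\int_0^\infty\frac{d\vartheta}\vartheta\,(1-\xi/\mu^2)_+^{n-2}\,e^{n({\rm Re}\,\zeta-2\mu^2+\xi)} .
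$$
With $\vartheta=|\zeta|e^{2\theta}$ we have $\xi=({\rm Re}\,z)^2+|z|^2\sinh^2\theta$. This turns the weight into (22).

It remains to identify the law of $P_j$. The operator $D$ preserves $\mathbb Cu\oplus\mathbb Ce_1$. On the quotient, $X$ is replaced by its compression $X'$ from $e_1^\perp$ to $u^\perp$, which is Gaussian and independent of the conditioning. The term $\mu$ is replaced by its compression, whose singular values are $\sqrt\xi,\mu,\dots,\mu$. ∎

Apply (23) to the partial fraction expansion $1/P(z)=\sum_j1/[P_j^0(\zeta-\zeta_j)]$. It shows that $R_n$ is the Cauchy transform in $\zeta$ of an integrable function that is locally bounded away from $\zeta=0$. So the averages (21) converge absolutely and are continuous for $z\ne0$. By (9),
$$
\partial_{\bar z}R_n(a,z)=(a^2-z^2)K_n(a,z,\bar z),\qquad 
\partial_{\bar z}G_n(z)=\frac{z\,K_n(z,z,\bar z)}{nZ_n},\tag{24}
$$
where, with $M={\rm diag}(a,m_1,\dots,m_{N_f},w)$,
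$$
K_n(a,z,w)=2\pi w\prod_f(m_f^2-z^2)\int\omega_n(z,w;d\xi)\,J_n\big[\mathcal D\det(SS^\#-\xi)\big].\tag{25}
$$

Since $\mu<1$, the function $(1-\xi/\mu^2)e^\xi$ is decreasing on $[0,\mu^2]$. The $\xi$-integral is therefore dominated by its lower endpoint. For $z,w$ near a point of $(0,\mu)$, Watson's lemma gives
$$
\int\omega_n\,\xi^j=\sqrt n\,e^{-nk(z,w)}\Big(\frac{\mu^2p^{2j}}{4\pi^{3/2}t^{3/2}\sqrt{zw(1-t)}}+O(1/n)\Big).\tag{26}
$$

### 4.2 The inverse determinant

Equation (24) determines $R_n$ locally only up to a holomorphic function. The next two lemmas will control that function.

**Lemma 6.** *Let $0<x<x_e$ and $\gamma=2-1/(2n)$. For $z$ near $x$,*
$$
\langle|P(z)|^{-\gamma}\rangle\le n^Ce^{-nk(z,\bar z)} .
$$

*Proof.* Let $P_\circ$ be the characteristic polynomial of (1) at size $n-2$, with variance $1/n$. Put $\mathcal K(z',\bar z)=\langle P_\circ(z')\overline{P_\circ(z)}\rangle$.

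The polynomial $P_\xi$ has degree at most one in each of the entries $X_{11}$ and $\bar X_{11}$, and the coefficient of $|X_{11}|^2$ is $P_\circ$. The variable $|X_{11}|^2-1/n$ has variance $n^{-2}$ and is orthogonal to $1$, $X_{11}$ and $\bar X_{11}$. Hence
$$
\mathcal K(z',\bar z')\le n^2\langle|P_\xi(z')|^2\rangle .
$$
Define $T(z'^2)=\mathcal K(z',\bar z)/\mathcal K(z,\bar z)^{1/2}$. It is a polynomial of degree less than $n$, and $|T(z'^2)|^2\le\mathcal K(z',\bar z')$ by Cauchy–Schwarz. Lagrange interpolation at the $\zeta_j$ gives
$$
\Big|\frac{T(\zeta)}{P(z)}\Big|^\gamma\le n\sum_j\Big(1+\Big|\frac{T(\zeta_j)}{P_j^0}\Big|^2\Big)|\zeta-\zeta_j|^{-\gamma}.
$$
By (23), the mean density of the $\zeta_j$ is $\varrho=\int\omega_n\langle|P_\xi|^2\rangle$, and the average of the right side is at most
$$
n(1+n^2)\int\varrho(\zeta')\,|\zeta-\zeta'|^{-\gamma}\,d^2\zeta' .
$$

For the two masses $(x,x)$, the condensed pair is the only maximal orbit, by Lemmas 1 and 2. So (19) and (26) give $\varrho=O(n)$ near $x^2$. They also give $T(\zeta)^2=\mathcal K(z,\bar z)\ge ce^{nk(z,\bar z)}$ with $c>0$. Since $\int\varrho=n$ and $\int_{|\zeta'|<1}|\zeta'|^{-\gamma}d^2\zeta'=4\pi n$, the claim follows. ∎

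As in [11], we now write the inverse determinant with the help of a conjugate quark.

**Lemma 7.** *Let $0<x<x_e$. For $a,z$ near $x$,*
$$
|R_n(a,z)|\le n^Ce^{-nk(z,\bar z)}\max_\Pi|J_n[\Pi]| ,
$$
*where $M={\rm diag}(a,m_1,\dots,m_{N_f},\bar z)$ and $\Pi$ runs over a fixed finite set of monomials.*

*Proof.* For normalized measure on the unit sphere of $\mathbb C^n$, the formula for the volume of an ellipsoid gives
$$
\int|(\zeta-A)v|^{-2n}\,dv=|P(z)|^{-2}.
$$
Put $\eta=(\zeta-A)e_1$. By unitary invariance,
$$
R_n(a,z)=\big\langle|\eta|^{-2n}\,\Theta\,P(a)\overline{P(z)}\big\rangle .
$$
Condition on $u=(\mu+X)e_1$ and $X^\dagger u$, which determine $\eta$. The part of $X$ that remains random is its compression from $e_1^\perp$ to $u^\perp$. The fixed part is supported on the span of $e_1$, $u$ and $X^\dagger u$. By (9), the conditional average of $\Theta P(a)\overline{P(z)}$ is $J_n[\Pi]$, with $\Pi$ a determinant of size $6N$.

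The vector $\psi=(u,ze_1)$ satisfies $(z-D)\psi=(0,\eta)$ and $|\psi|\ge|z|$. The two projections in (9) annihilate its components. In the block $\gamma_5(z-D)^\dagger\gamma_5$ of the conjugate quark, the row in the direction $\gamma_5\psi$ is therefore independent of $S$ and has norm at most $|\eta|/|z|$. Hence the coefficients of $\Pi$ are bounded by $C|\eta|(1+\|X\|)^C$.

Averaging again over the sphere and using Jensen's inequality,
$$
\big\langle|\eta|^{1-2n}(1+\|X\|)^C\big\rangle\le\big\langle|P(z)|^{-2+1/n}(1+\|X\|)^C\big\rangle .
$$
Apply Hölder's inequality with exponents $(4n-1)/(4n-2)$ and $4n-1$. The first factor is controlled by Lemma 6. The second is polynomial in $n$, because $n\|X\|^2$ has a Gamma distribution with parameter $n^2$. ∎

## 5. The resolvent in the thermodynamic limit

We now prove Theorem 1. The finiteness of the exceptional set is shown in section 6.1.

For $x<\mu$, consider the masses $M={\rm diag}(x,m_1,\dots,m_{N_f},x)$. After subtracting $k(x,x)+\sum_fF(m_f)$, the candidates in (11) have the following values.

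| Saddle point | Value | Present when |
|---|---|---|
| diagonal | $2F(x)-k(x,x)$ | always |
| valence quark in the pair | $0$ | $x<x_e$ |
| sea quark $f$ in the pair | $\Phi_f(x)$ | $(m_f,x)$ is condensed |

By Lemma 1(c), the first value is negative unless $x=x_e$, where it is zero.

In case (ii) the maxima thus form one orbit, in which a sea quark of mass $m$ belongs to the pair. Counting the null directions in Lemma 3 gives $d-d_0=2r-1$, or $d-d_0=4r-2$ if $m=0$ and $s(0)=0$. So $\kappa=(d-d_0-3)/2$. Equations (19) and (24)–(26) then yield
$$
\partial_{\bar z}G_n=\epsilon^nn^{\kappa+1}e^{nh(z,\bar z)}\big(c(z,\bar z)+O(1/n)\big),\qquad 
h(z,w)=F(z)-F(m)+k(m,w)-k(z,w).\tag{27}
$$
The expression in parentheses extends holomorphically, with the same error bound, to independent $(z,w)$ near $(x,x)$.

We check that $c(x,x)\neq0$. By (25) and (26), it suffices that $\det(S_0^2-x^2)\ne0$. Each spectator contributes a factor $s_g^2-x^2$. This is nonzero by assumption for the sea quarks, and $s(x)\ne x$ because $\alpha(s)\ne s$ for $s\neq0$.

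The pair contributes $\Delta(x)\Delta(-x)$. With $p,t$ referring to $(m,x)$ and $t_0=\mu^2-x^2$, equation (4) gives
$$
\Delta(\pm x)=\frac{\mu^2\mp xp}t-t_0 .\tag{28}
$$
Both values are positive, since $\mu^2\mp xp\ge\sqrt{tt_0}>tt_0$.

Finally, $\partial_wh(x,x)\ne0$ by Lemma 1(b). We will obtain (8) with $\mathcal A=c/\partial_wh$.

### 5.1 Inside the domain of eigenvalues

**Lemma 8.** *Let $h(z,w)$ and uniformly bounded functions $c_n(z,w)$ be holomorphic near $(x,x)$. Suppose that $\partial_wh\ne0$ and ${\rm Re}\,\partial_z\partial_wh<0$ at that point. If continuous functions $u_n$ satisfy*
$$
\partial_{\bar z}u_n=n\,c_n(z,\bar z)\,e^{nh(z,\bar z)},\qquad |u_n|\le n^C|e^{nh(z,\bar z)}|
$$
*near $x$, then $u_n=e^{nh}\big(c_n/\partial_wh+O(1/n)\big)$ on a smaller neighborhood. The estimate is uniform over compact families of $h$.*

*Proof.* Fix $w_0$ close to $x$, in the direction in which ${\rm Re}\,h(x,\cdot)$ decreases fastest. For $z$ much closer to $x$, put
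$$
v_n(z)=n\int_{w_0}^{\bar z}c_n(z,w)\,e^{nh(z,w)}\,dw .
$$
Along the segment, ${\rm Re}\,h$ increases at a rate bounded away from zero. Integration by parts therefore gives the stated asymptotics for $v_n$.

The difference $u_n-v_n$ is holomorphic and bounded by $n^C|e^{nh}|$. The logarithm of its modulus is subharmonic, whereas ${\rm Re}\,h(z,\bar z)$ is strictly superharmonic. Averaging over a circle of small fixed radius gives $|u_n-v_n|\le n^Ce^{-\delta n}|e^{nh}|$ with $\delta>0$. ∎

Let $x<x_e$. In case (ii), Lemma 7, equation (19) and Cauchy's estimate on the circle $|a-z|=1/n$ give $|G_n|\le n^C|e^{nh}|$. Also $\partial_z\partial_wh<0$ by Lemma 1(b). Lemma 8 applied to (27) proves (8).

In case (i) the valence quark belongs to the pair, and $d=d_0+1$. Put
$$
h_a(z,w)=k(a,w)-k(z,w).
$$
By (19), (25) and (26), $K_n/Z_n$ equals $ne^{nh_a}$ times a bounded holomorphic function. By Lemma 7, $|R_n/Z_n|\le n^C|e^{nh_a}|$.

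On a small fixed circle $|a-x|=\delta$ we have $\partial_wh_a(x,x)\ne0$, again by Lemma 1(b). Lemma 8 shows that
$$
b_n(a,z)=e^{-nh_a(z,\bar z)}R_n(a,z)/Z_n
$$
is uniformly bounded for $a$ on this circle and $z$ near $x$. Now $b_n$ is holomorphic in $a$ inside the circle, and $b_n(z,z)=1$ exactly. By Cauchy's estimate,
$$
G_n(z)=\frac12(\partial_ak)(z,\bar z)+\frac1{2n}\partial_ab_n\big|_{a=z}=G_Q(z)+O(1/n).\tag{29}
$$

### 5.2 Outside the domain of eigenvalues

Let $x\ge x_e$. We start from the half plane ${\rm Re}\,z>\mu$, which contains no eigenvalues. There $1/P(z)$ is a convergent Gaussian integral over a vector $(u,v)\in\mathbb C^{2n}$. Completing the square in $X$ gives
$$
R_n=\Big(\frac n\pi\Big)^{2n}\int du\,dv\;e^{-n[z(|u|^2+|v|^2)-2\mu{\rm Re}\,u^\dagger v+|u|^2|v|^2]}\,\big\langle\Theta P(a)\big\rangle_{u,v}.
$$
The subscript means that $X$ is replaced by $X-uv^\dagger$ and $X^\dagger$ by $X^\dagger+vu^\dagger$.

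By (9), the last average is $J_n[\Pi_Q]$, with masses $(a,m_1,\dots,m_{N_f})$ and no conjugate quark. By unitary invariance, $\Pi_Q$ depends polynomially on the Gram matrix $Q$ of $u$ and $v$. Changing variables to $Q$ gives
$$
R_n^{\rm out}=\frac{nc_n}\pi\int_{Q>0}dQ\,(\det Q)^{n-2}\,e^{-n[z{\rm Tr}\,Q-2\mu{\rm Re}\,Q_{12}+Q_{11}Q_{22}]}\,J_n[\Pi_Q].\tag{30}
$$
This integral converges for all ${\rm Re}\,z>0$ and continues $R_n$ analytically from ${\rm Re}\,z>\mu$. In particular $R_n^{\rm out}(z,z)=Z_n$.

For $z=x$, the exponent is
$$
\log\det Q-x{\rm Tr}\,Q+2\mu{\rm Re}\,Q_{12}-Q_{11}Q_{22}.
$$
At fixed $Q_{11}Q_{22}$ and $Q_{12}$ it has a nondegenerate maximum at $Q_{11}=Q_{22}$. On that slice it is strictly concave. Its maximum is at $Q_{11}\pm Q_{12}=1/(s_b(x)\mp\mu)$, where it equals $-2-F_b(x)$.

We have $nc_n=O(n^2e^{2n})$, and $x>m_c$ by Lemma 1(c). Laplace's method in four dimensions and (19) therefore give
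$$
R_n^{\rm out}(a,z)/Z_n=e^{n[F_b(a)-F_b(z)]}\,O(1)
$$
for complex $a,z$ near $x$. As in (29), the corresponding resolvent satisfies
$$
G_n^{\rm out}(z)=s_b(z)-z+O(1/n).\tag{31}
$$
This settles the case $x>\mu$.

Next put $g_n(z,w)=zK_n(z,z,w)/(nZ_n)$. For real $p\in(0,\mu)$, the function $g_n(z,2p-z)$ is holomorphic on $0<{\rm Re}\,z<2p$, because ${\rm Re}(\xi-q^2)>0$ there. We claim that, for ${\rm Re}\,z>0$,
$$
G_n(z)=G_n^{\rm out}(z)-2\int_{{\rm Re}\,z}^\mu g_n(z,2p-z)\,dp ,\tag{32}
$$
where the integral is omitted if ${\rm Re}\,z\ge\mu$. By (24), both sides have the same $\bar z$-derivative. They also agree for ${\rm Re}\,z>\mu$, so the claim follows.

For $z$ near $x$, equation (22) gives $\int|\omega_n|\le Cn\,e^{-(n-2){\rm Re}\,k(z,w)}$ along the path. At $z=x$ the path is $x\le w<2\mu-x$, and no pair $(x,w)$ on it is condensed. By (11) and (20), the exponential rate of $g_n(x,w)$ is at most the largest of
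$$
F(x)+F(w)-k(x,w)\qquad\text{and}\qquad F(x)-F(m_f)+k(m_f,w)-k(x,w),\tag{33}
$$
where $f$ runs over the flavors with $(m_f,w)$ condensed. By continuity, the same bound holds up to an arbitrarily small error when $z$ is close enough to $x$. Near $p=\mu$ the rate tends to $-\infty$, which also covers $x=\mu$.

The first expression in (33) is negative unless $x=w=x_e$, by Lemma 1(c). If $(m_f,w)$ is condensed, then $m_f<x$ and $(m_f,x)$ is condensed, by Lemma 1(a). The second expression then decreases strictly in $w$ from the value $\Phi_f(x)$, by Lemma 1(b).

In case (i), the integral in (32) is therefore exponentially small, and (31) gives the result. In case (ii), a short initial piece of the path dominates. On that piece (27) applies, with ${\rm Re}\,\partial_wh<0$. Integration by parts gives (8), again with $\mathcal A=c/\partial_wh$.

## 6. The window of divergence

### 6.1 The sign of $\Phi$

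If $m_f<x_e<x<\mu$, then
$$
\Phi_f'(x)=\big[F_b'(x)-(\partial_ak)(x,x)\big]+\big[(\partial_wk)(m_f,x)-(\partial_wk)(x,x)\big]<0 .\tag{34}
$$
Both brackets are negative, by Lemma 1(d) and 1(b). No flavor with $m_f\geq x_e$ enters (7) when $x>x_e$.

On $[0,x_e]$, the function $\Phi_f$ is analytic on either side of $m_c$, up to and including the endpoints of the interval where $(m_f,x)$ is condensed. Neither piece is constant, since its continuation is singular at $x=-\mu$. So $\Phi$ has finitely many zeros. For $m_f\ne m_g$, the difference $\Phi_f-\Phi_g$ is strictly monotone by Lemma 1(b), so there are finitely many ties. This completes the proof of Theorem 1. ∎

*Proof of Theorem 2.* For $\mu<\mu_c$ we have $F=F_b$ and $s(m_f)>\mu$. Write
$$
\Phi_f(x)=\psi_x(m_f)-\psi_x(x),\qquad\psi_x(a)=k(a,x)-F_b(a).
$$
By Lemma 1(a,d), $\psi_x$ is strictly decreasing on the interval of those $a$ for which $(a,x)$ is condensed. So only the lightest mass $m$ can attain the maximum in (7). Moreover, for $x\le x_e$ and $x\neq m$, $\Phi(x)$ has the sign of $x-m$. If $m\ge x_e$, then $\Phi=-\infty$ beyond $x_e$, and Theorem 1(i) gives the claim.

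Let $m<x_e$, and let $f$ be a flavor of mass $m$. Then $\Phi_f(x_e)>0$, and $\Phi_f\to-\infty$ as $x\to\mu$. By (34), $\Phi_f$ has exactly one zero $x_*$ in $(x_e,\mu)$.

If $\rho(m,x')=0$ for some $x'\in(x_e,\mu)$, then Lemma 1(c) gives $\Phi_f(x')=2F_b(x')-k(x',x')<0$. Hence $(m,x)$ is condensed for all $x\le x_*$. So $\Phi>0$ exactly on $(m,x_*)$, and $\Phi<0$ for $x<m$ and for $x>x_*$. Theorem 1 now applies. ∎

For small $\mu$ and masses of order $\mu^2$, expanding (7) gives
$$
\Phi(x)=(x-m)\Big(2-\frac{3x+m}{4\mu^2}\Big)+O(\mu^4).
$$
To leading order $x_e=2\mu^2$ and $x_*=(8\mu^2-m)/3$, which is the boundary of the oscillating region found in [8]. For $m=0$ the largest rate is $\frac43\mu^2$ to this order, whereas [1] estimated an enhancement $e^{n\mu^2}$.

For the parameters $\mu=0.2$ and $m=0$ of [1], one finds $x_e\approx0.073$, $x_*\approx0.096$ and $\max\Phi\approx0.055$. The agreement with the quenched resolvent reported there outside the domain of eigenvalues cannot persist at large $n$ on $(x_e,x_*)$.

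### 6.2 The amplitude for one flavor

For $N_f=1$ and $m>0$, the Gaussian integrals of section 3.3 give the amplitude in closed form. Let $Z_n(a)=\langle P(a)\rangle$.

By (3) and (18), the pair $(m,w)$ contributes to the integral of $\mathcal D^n$ the factor
$$
\frac{\sqrt{\pi n}\;(\mu^2/t)^{3/2}}{2\mu\sqrt{mw(1-t)}}\,e^{nk(m,w)} .
$$
The valence quark contributes $Z_n(z)/[\det\mathcal N(s)\det\mathcal N(-s)]$, where $s=s(z)$. The remaining factor $\mathcal D^{-2}\det(SS^\#-\xi)$ in (25) is evaluated at the saddle point.

Now put $x={\rm Re}\,z$, $p=(m+\bar z)/2$, $t=\mu^2-p^2$ and $t_0=\mu^2-x^2$. Then $\partial_wh=(m-z)\Delta(-x)/(2t_0)$, with $\Delta$ as in (28). Combining this with (17) and (26), we obtain under the assumptions of Theorem 1(ii)
$$
G_n(z)=\frac{Z_n(z)}{Z_n(m)}\,\frac{e^{n[k(m,\bar z)-k(z,\bar z)]}}{2n(z-m)}\sqrt{\frac zm}\;
\frac{\mu^2-xp-tt_0}{\sqrt{tt_0(1-t)(1-t_0)}}\;\frac{s^2-x^2}{s^2-p^2}\,\big(1+O(1/n)\big).
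$$
As a check on the normalization, the same integrals with $N_f=0$ give $\pi^{-1}\partial_{\bar z}G_n\to\frac1{4\pi}[(\mu^2+x^2)/t_0^2-1]$ inside the domain. This is Stephanov's spectral density.

## 7. Conclusions

For $0<\mu<1$ and sea masses other than $m_c$, we have determined the thermodynamic limit of the unquenched resolvent near all but finitely many positive valence masses. The resolvent either tends to the quenched result or grows exponentially, according to the sign of (7).

Below $\mu_c$, with the lightest sea mass inside the domain of eigenvalues, the pattern resembles the one that [1] found analytically in the Gibbs model. Quenching works below that mass and fails immediately above it. In the random matrix model, however, the failure continues past the edge of the domain. Degenerate sea quarks change the power of $n$ but not the exponential rate.

We have not treated $\mu\ge1$, valence masses far from the real axis, or the crossover regions at the excluded points, such as $z-m=O(1/n)$.

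## References

1. M.A. Halasz, A.D. Jackson and J.J.M. Verbaarschot, *Fermion determinants in matrix models of QCD at nonzero chemical potential*, hep-lat/9703006.
2. P.E. Gibbs, Glasgow preprint 86-0389 (1986).
3. M.A. Stephanov, Phys. Rev. Lett. 76 (1996) 4472.
4. J.C. Osborn, Phys. Rev. Lett. 93 (2004) 222001.
5. G. Akemann, J.C. Osborn, K. Splittorff and J.J.M. Verbaarschot, Nucl. Phys. B712 (2005) 287.
6. J.C. Osborn, K. Splittorff and J.J.M. Verbaarschot, Phys. Rev. Lett. 94 (2005) 202001.
7. J.C. Osborn, K. Splittorff and J.J.M. Verbaarschot, *Chiral condensate at nonzero chemical potential in the microscopic limit of QCD*, arXiv:0805.1303.
8. J.C. Osborn, K. Splittorff and J.J.M. Verbaarschot, *Phase diagram of the Dirac spectrum at nonzero chemical potential*, arXiv:0807.4584.
9. B. Klein, D. Toublan and J.J.M. Verbaarschot, *The QCD phase diagram at nonzero temperature, baryon and isospin chemical potentials in random matrix theory*, hep-ph/0301143.
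10. J. Han and M.A. Stephanov, *A random matrix study of the QCD sign problem*, arXiv:0805.1939.
11. K. Splittorff, J.J.M. Verbaarschot and M.R. Zirnbauer, *Nonhermitian supersymmetric partition functions: the case of one bosonic flavor*, arXiv:0802.2660.
12. A. Edelman, E. Kostlan and M. Shub, J. Amer. Math. Soc. 7 (1994) 247.
13. Y.V. Fyodorov, *On statistics of bi-orthogonal eigenvectors in real and complex Ginibre ensembles: combining partial Schur decomposition with supersymmetry*, arXiv:1710.04699.
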